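# Deterministic Range-Only Guarding of a Half-Space in High Dimension: An Exponential Lower Bound and the Limiting Barrier

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the game of Yan, Shi and Zhong in which two faster defenders guard a half-space of $\mathbb R^n$ against one attacker. Its value depends only on the speed ratio and on the players' heights and mutual distances. We show that in high dimension this value cannot be secured cheaply from distance measurements. The defenders know the initial positions, declare a deterministic strategy, and take finitely many exact readings of their ranges to the attacker. Capture occurs within a radius $l$. For every configuration in which the defenders start apart, we find an explicit height $V^*$ strictly below the full-information value. For a fixed configuration and $\varepsilon>0$, $O(n\log(1/l))$ readings suffice for capture above $V^*-\varepsilon$. For small $l$ and large $n$ this order is necessary, and capture above $V^*+\varepsilon$ requires $e^{\Omega(n)}$ readings. The limiting barrier $V^*=0$ has at most three quadric pieces. For a single defender with speed ratio $\alpha<1$ and fixed small $l$, the number of readings needed to stop the attacker within a depth independent of $n$ has the sharp exponential rate $(1-\alpha^2)^{-n/2}$.

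## I. Introduction

Reach-avoid differential games ask whether a team of defenders can intercept an attacker before it enters a target [1], [2]. Grid-based Hamilton–Jacobi methods treat general dynamics [3], at a cost exponential in the dimension. For simple motion, geometry can replace the grid. Yan, Shi and Zhong [4] solved the game of two faster defenders guarding a half-space of $\mathbb R^n$, for every $n$. Their attack subspace is an intersection of two Apollonius balls, and its lowest point gives the barrier, the value and the optimal headings.

The defenders in [4] observe the attacker's position and current input. Later work needs less information. Position feedback is treated in [5], [6]. Ivanov and Koshkin [7] proved that, for convex targets and positive capture radii, sufficiently frequent position samples preserve the value exactly in every dimension. Zhao *et al.* [8] analyzed delayed observations in the plane. In all these works the attacker's whole position vector is observed.

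Distance measurements have been studied mainly in low dimensions, for instance in adaptive pursuit [9] and localization games [10]. The closest earlier work is that of Bopardikar, Bullo and Hespanha [11]. In a discrete-time range-only game with speed ratio below $1/2$, they proved capture by one pursuer in $\mathbb R^2$ and by two pursuers in $\mathbb R^3$. Those results are sufficient conditions for capture, with no target to protect.

The present paper asks whether the sensing in [4] can be reduced to distances. That solution invites the question, because it predicts the winner from heights and distances alone, regardless of $n$. We let the defenders know the initial state and measure exact ranges whenever they wish. As in [4], they declare their strategy first.

There are three main contributions, all for deterministic strategies. First, for one defender with a fixed small capture radius, we find the exact exponential rate of the number of readings needed to stop the attacker within bounded depth. Second, for two defenders, a small capture radius $l$ and large $n$, we locate a height $V^*$ at which the number of readings needed jumps from $\Theta(n\log(1/l))$ to at least exponential in $n$. This height is always strictly below the value in [4]. Third, we give the resulting limiting barrier in closed form, together with a strategy that approaches $V^*$. In this strategy the defenders begin by travelling to meet each other.

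Several tools are borrowed. Parallel pursuit is classical [2], and a different kind of virtual defender appears in [4]. Choosing a hidden direction almost orthogonal to all queries is a standard method in oracle complexity [12], [13]. The advantage of two simultaneous evaluations over one is known in bandit optimization [14]. The new steps are the construction of admissible attacker paths that reproduce prescribed ranges exactly, and the rendezvous that matches the resulting bound.

Section II defines the game, and Section III introduces the device behind the lower bounds. Section IV proves those bounds and derives the barrier. Section V supplies the matching strategy. Section VI works out an example, and Section VII concludes.

## II. Problem Description

The *height* of $z\in\mathbb R^n$ is $z_n$, and the target is $\{z:z_n\le0\}$. We write $|\cdot|$ for the Euclidean norm and $e_1,\dots,e_n$ for the standard basis. The attacker and the defenders follow Lipschitz paths with
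$$|\dot x_A|\le1,\qquad |\dot x_{D_i}|\le L:=1/\alpha,$$
starting at $x_A^0$ and $x_{D_i}^0$. Unlike in [4], players may move below top speed. Capture occurs when some defender is within distance $l>0$ of the attacker. The point capture of [4] corresponds to $l\to0$.

### A. Information Structure, Strategy and Payoffs

All initial positions are known. A *reading* tells the team the exact distance from each defender to the attacker at one instant.

A *$K$-strategy* consists of at most $K$ steps, followed by a final open-loop motion. At the start of a step, the team selects its duration and the defenders' paths during it. At the end of the step, the team takes a reading. Every selection is an arbitrary function of the earlier readings, and we extend these functions arbitrarily to all lists of numbers. Computation, turning and the rate of readings are unrestricted. The attacker knows the strategy.

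We let play continue inside the target, so that every real height is meaningful.

- The defenders **hold** level $b$ if some $K$-strategy captures every attacker path, with $x_{A,n}>b$ up to and including the time of capture.
- The attacker **breaks** level $b$ if, against every $K$-strategy, some path reaches a height at most $b$ without being captured.

These outcomes exclude each other. The defenders *win* if they hold level $0$, and the attacker *wins* if it breaks level $0$.

### B. Assumptions and Notations

Put $h=x_{A,n}^0$, $h_i=x_{D_i,n}^0$, $\rho_i=|x_A^0-x_{D_i}^0|$ and $\rho_0=\min_i\rho_i$. The following assumptions hold throughout.

**Assumption 1.** The defenders start at distinct points, and $0<l<\rho_0$.

**Assumption 2.** $h>0$ and $0<\alpha<1$.

The *data* of the game are $\alpha$, the initial heights and the initial mutual distances. They determine the Gram matrix of $e_n$, $x_{D_1}^0-x_A^0$ and $x_{D_2}^0-x_A^0$. Hence the same data can be realized in every dimension $n\ge3$. The data stay fixed when $n$ varies.

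The closed Apollonius ball
$$\mathcal R(x,z)=\{p:|p-x|\le\alpha|p-z|\}$$
has center $(x-\alpha^2z)/(1-\alpha^2)$ and radius $\alpha|x-z|/(1-\alpha^2)$. Its least height is
$$V^1(x,z)=\frac{x_n-\alpha^2z_n-\alpha|x-z|}{1-\alpha^2}\le x_n. \tag{1}$$
Let $V^2$ be the least height in $\mathcal R(x_A^0,x_{D_1}^0)\cap\mathcal R(x_A^0,x_{D_2}^0)$. By [4], the sign of $V^2$ decides the full-information game with point capture, and $V^2$ is its value when positive.

For $\lambda\in[0,1]$ define
$$\bar h(\lambda)=\lambda h_1+(1-\lambda)h_2,\qquad \bar\rho(\lambda)=\sqrt{\lambda\rho_1^2+(1-\lambda)\rho_2^2},$$
$$W(\lambda)=\frac{h-\alpha^2\bar h(\lambda)-\alpha\bar\rho(\lambda)}{1-\alpha^2},\qquad V^*=\min_{0\le\lambda\le1}W(\lambda). \tag{2}$$

### C. Problems

**Problem 1 (Game of kind).** Who wins in high dimension when the number of readings is subexponential?

**Problem 2 (Game of degree).** Which levels can then be held, by what strategy, and with how many readings?

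## III. Simplification by an Extra Dimension

A *ghost* is a path $(g(t),R(t))$ in $\mathbb R^n\times\mathbb R$. Its range from $z\in\mathbb R^n$ is
$$\hat\rho(t,z)=\sqrt{|z-g(t)|^2+R(t)^2}.$$
To *rehearse* a strategy is to run it with these ranges as its readings, ignoring capture. This produces definite defender paths $z_i(t)$.

Suppose that a real attacker path satisfies
$$|x_A(t)-z_i(t)|=\hat\rho(t,z_i(t)) \tag{3}$$
for every $i$ at all rehearsed reading times in $[0,\tau]$. By induction on the readings, the defenders then follow $z_i$ on $[0,\tau]$, as long as play continues. We may therefore rehearse first and choose afterwards which real direction replaces the extra dimension.

Given $T,\sigma>0$, take a uniform grid of $G=\lceil LT/\sigma\rceil$ intervals on $[0,T]$. Let $\bar z_i$ interpolate $z_i$ linearly between the grid times and reading times. We call it the *$\sigma$-interpolant*. It is $L$-Lipschitz, has at most $K+G$ velocities, agrees with $z_i$ at all readings in $[0,T]$, and satisfies $|\bar z_i-z_i|\le\sigma$.

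**Lemma 1 (Hidden direction).** Let $F\subset\mathbb R^n$ be a linear subspace of dimension at most $f\le n-3$. Let $v_1,\dots,v_M\in\mathbb R^n$ and $0<\eta<1$. If
$$M(1-\eta^2)^{(n-f-2)/2}<1,$$
then some unit vector $y\perp F$ satisfies $|\langle y,v_j\rangle|\le\eta|v_j|$ for all $j$.

*Proof:* This standard estimate is proved in the Appendix. ∎

## IV. Barrier and Winning Subspaces

### A. Preliminaries

We first recall parallel pursuit [2].

**Lemma 2 (Parallel pursuit).** Let a point $\xi$ start at $x$ and move with speed at most $1$. A defender that starts at $z$ and knows the current velocity of $\xi$ can meet it within time $|x-z|/(L-1)$, in such a way that $\xi\in\mathcal R(x,z)$ until they meet.

*Proof:* Assume $x\ne z$. When $\dot\xi=a$, use the velocity $a+\mu(x-z)$, where $\mu>0$ makes its norm equal to $L$. Then $\mu\ge(L-1)/|x-z|$. The separation is $(1-\int_0^t\mu)(x-z)$, which gives the time bound. Also $x+a/\mu\in\mathcal R(x,z)$. Until the meeting,
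$$\xi(t)=\Big(1-\int_0^t\mu\Big)x+\int_0^t\mu\,(x+a/\mu)$$
is therefore a convex combination of points of this ball. ∎

**Lemma 3 (Strict loss).** $V^*\le\min_iV^1(x_A^0,x_{D_i}^0)$, and $V^*<V^2$.

*Proof:* The one-defender values are $W(1)$ and $W(0)$, and both lie between $V^*$ and $V^2$. If $V^*=V^2$, the convex function $W$ is minimal at both endpoints and hence constant. This forces $\rho_1=\rho_2$, and then $h_1=h_2$. The two Apollonius balls have equal radii and distinct centers at the same height. Their lowest points differ, so $V^2>W(0)$, a contradiction. ∎

### B. One Defender Versus One Attacker

The attacker can cancel the effect of a defender's move on the range if the move has speed less than $1$ along the line of sight. In high dimension, all but an exponentially small fraction of headings have this property.

**Theorem 1 (Sharp exponent for one defender).** Suppose that only defender 1 is present. Fix the data and $0<l\le\alpha\rho_1/16$, and put
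$$\gamma^*=\tfrac12\ln\frac1{1-\alpha^2}.$$

- **(a)** If $0<\gamma<\gamma^*$ and $b\in\mathbb R$, then for all large $n$ the attacker breaks level $b$ whenever $K\le e^{\gamma n}$.
- **(b)** If $\gamma>\gamma^*$, there is $C=C(\alpha,\gamma)$ such that for all large $n$ the defender holds level $h-C\rho_1$ whenever $K\ge e^{\gamma n}$.

*Proof:* Part a. Put the origin at $x_A^0$, so that a point $p$ has height $h+p_n$. Choose $\eta\in(0,\alpha)$ with $\gamma<-\frac12\ln(1-\eta^2)$. Set $\beta=L\eta<1$ and $\nu=(1-\beta)/8$, and choose $T>0$ with $h-\nu T+l\le b$.

Rehearse the strategy against the ghost
$$g(t)=-\nu te_n,\qquad R(t)=\min(t/2,\,2l).$$
Let $\bar z$ be the $\sigma$-interpolant, where $\sigma\le l/2$ is fixed below independently of $n$. Write $\hat\rho=\hat\rho(t,\bar z(t))$. Then
$$\hat\rho\ge\rho_1-4l(L+1)\ge8Ll\quad(t\le4l),\qquad \hat\rho\ge R=2l\quad(t\ge4l). \tag{4}$$

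Let $F$ be spanned by $e_n$ and the $G+1$ grid values of $\bar z$. For large $n$, Lemma 1 applies to $F$ and the at most $K+G$ velocities of $\bar z$, and gives a unit vector $y$. The function $w=\langle y,\bar z\rangle$ vanishes on the grid and has $|\dot w|\le\beta$. Hence $|w|\le\sigma$.

Put $v=g+Ry-\bar z$. Since $|v|^2=\hat\rho^2-2Rw$ and $R\le\hat\rho$, we have $\big||v|-\hat\rho\big|\le2\sigma$. In particular $|v|\ge l$. Define
$$x_A=\bar z+\hat\rho\,\frac v{|v|}=g+Ry+wu,\qquad u=\frac{2R}{\hat\rho+|v|}\,\frac v{|v|}. \tag{5}$$
This path starts at the origin and satisfies (3) at every reading.

It remains to check its speed. The functions $R,\hat\rho,v$ are $(L+1)$-Lipschitz, with $R\le2l$ and $\hat\rho,|v|\ge l$. Thus $|\dot u|$ is bounded in terms of $\alpha$ and $l$. Moreover,
$$|u|\le \frac R{\hat\rho-\sigma}\le \frac R{\hat\rho}+\frac\sigma l.$$
Consequently, for some $C_1=C_1(\alpha,l)$,
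$$|\dot x_A|\le\nu+|\dot R|+\beta R/\hat\rho+C_1\sigma .$$
By (4), this is at most $7/8+C_1\sigma$ for $t<4l$, and at most $1-7\nu+C_1\sigma$ for $t>4l$. Fix $\sigma$ with $C_1\sigma\le\nu$. The path is then admissible.

The true range is always at least $2l-\sigma>l$, so there is no capture. The height at time $T$ is at most $h-\nu T+2\sigma\le b$.

Part b. Choose $\eta\in(\alpha,1)$ with $-\frac12\ln(1-\eta^2)<\gamma$. Wyner [15] proved that, for fixed $\vartheta\in(0,\pi/2)$, the unit sphere of $\mathbb R^n$ can be covered by $\exp(-n\ln\sin\vartheta+o(n))$ caps of angular radius $\vartheta$. Hence there are unit vectors $u_1,\dots,u_N$, with
$$N=(1-\eta^2)^{-n/2}e^{o(n)},$$
such that every unit vector has inner product at least $\eta$ with one of them. Put
$$\omega=\frac{L\eta-1}2,\qquad \Delta=\frac{\omega l}{L(L+1)},\qquad M=\Big\lceil\frac{2N(L+1+\omega)}\omega\Big\rceil .$$

A *sweep* consists of $M$ straight moves at full speed. Each lasts $\Delta/M$ and ends with a reading. A move *fails* if the range decreases by less than $\omega\Delta/M$. The first heading is $u_1$. After a failure the defender takes the next heading in the list, and otherwise keeps its heading.

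Before capture, the unit vector from defender to attacker has speed at most $(L+1)/l$. It therefore changes by at most $\omega/L$ during a sweep. So some $u_j$ has inner product at least $\eta-\omega/L$ with it throughout the sweep. Along this heading the range has derivative at most $1-L\eta+\omega=-\omega$, and no move fails.

A sweep thus has fewer than $N$ failures, each increasing the range by at most $(L+1)\Delta/M$. Its net decrease of the range is at least
$$\frac\Delta M\big(\omega M-N(L+1+\omega)\big)\ge\frac{\omega\Delta}2 .$$
Repeated sweeps give capture by time $2\rho_1/\omega+\Delta<C\rho_1$, where $C=2/\omega+1$. They use $O(N)$ readings, which is at most $e^{\gamma n}$ for large $n$. ∎

### C. Two Defenders Versus One Attacker

We begin with the number of readings needed to hold any level at all.

**Theorem 2 (Minimum number of readings).** There are $c,\theta>0$ and $n_0$, depending only on $\alpha$, such that the attacker breaks every level whenever
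$$n\ge n_0,\qquad l\le\theta^2\rho_0,\qquad K\le cn\ln(\rho_0/l).$$

*Proof:* Put $\theta=1/(4L+6)$ and $k=\lfloor n/4\rfloor$. We build the attacker's path in blocks. Each block begins with a lower bound $r$ on both ranges, initially $r=\rho_0$.

Measure time from the start of the block, and put the origin at the attacker. Continue the strategy in rehearsal against the ghost $(-te_n/2,\,t/2)$. End the block at time $2r$ or at its $k$th reading, whichever comes first. Both ghost ranges are at least
$$\max\{r-(L+1)t,\ t/2\}\ge2\theta r .$$

Take a uniform grid of $G_0=\lceil2(L+1)/\theta\rceil$ intervals on $[0,2r]$. For large $n$ we have $1+2(k+G_0+1)<n$. Hence some unit vector $y$ is orthogonal to $e_n$ and to both defenders' positions at all grid and reading times of the block.

Let $x_A(t)=t(y-e_n)/2$. Then (3) holds at all these times, so the rehearsal is the true play. The true ranges are $(L+1)$-Lipschitz, so they remain at least $\theta r$ throughout the block.

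If the block contains $k$ readings, replace $r$ by $\theta r$. Otherwise it ends at time $2r$ with both ranges at least $r$, and we keep $r$. The first case occurs at most $K/k$ times, so all ranges stay at least $\theta^{1+K/k}\rho_0$. This exceeds $l$ when
$$l\le\theta^2\rho_0\quad\text{and}\quad K<\frac{k\ln(\rho_0/l)}{2\ln(1/\theta)} .$$
All but finitely many blocks last longer than $2l$. The attacker therefore descends forever at rate $1/2$ without being captured. ∎

The next theorem is the main lower bound. While the defenders are apart, the attacker can imitate both ghost ranges at almost no cost in speed. By the time the defenders come together, they are essentially no better placed than a single virtual defender that started on the wrong side of the hidden direction.

**Theorem 3 (Exponential lower bound).** Fix the data and $\varepsilon>0$. There are $c,l_0>0$ and $n_0$ such that the attacker breaks level $V^*+\varepsilon$ whenever
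$$n\ge n_0,\qquad l\le l_0,\qquad K\le e^{cn}.$$

*Proof:* Put the origin at $x_A^0$, and let $E=\operatorname{span}\{e_n,x_{D_1}^0,x_{D_2}^0\}$. A point $(p,r)\in E\times\mathbb R$ is assigned the height $h+p_n$.

*Step 1: The virtual defender and the ghost.* Let $\lambda$ minimize $W$, and set
$$\bar x=\lambda x_{D_1}^0+(1-\lambda)x_{D_2}^0,\qquad s_0=\sqrt{\lambda(1-\lambda)}\,|x_{D_1}^0-x_{D_2}^0|.$$
For every $z\in\mathbb R^n$,
$$|z-\bar x|^2+s_0^2=\lambda|z-x_{D_1}^0|^2+(1-\lambda)|z-x_{D_2}^0|^2. \tag{6}$$
Thus the virtual defender $P=(\bar x,-s_0)\in E\times\mathbb R$ has height $\bar h(\lambda)$ and distance $\bar\rho(\lambda)$ from the attacker.

Its Apollonius ball has least height $V^*$, and the center of that ball has a nonnegative last coordinate. The ball therefore has an interior point $(p,r)$ with $r>0$ and height less than $V^*+\varepsilon/2$. Choose $T$ with
$$|(p,r)|<T<\alpha|(p,r)-P|.$$
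Put
$$a=p/T,\qquad \kappa=r/T,\qquad \nu=|(a,\kappa)|<1,\qquad \mu=|(p,r)-P|-LT>0.$$

We use the ghost $(ta,\kappa t)$. For $0\le t\le T$,
$$|(ta,\kappa t)-P|\ge LT+\mu-(T-t)\ge Lt+\mu. \tag{7}$$
Its range from any $L$-Lipschitz path in $\mathbb R^n$ starting at a defender's initial position is at least
$$\max\{\rho_0-(L+1)t,\ \kappa t\}\ge r_0:=\frac{\kappa\rho_0}{L+2}. \tag{8}$$
Set
$$l_0=\sigma=\tfrac18\min\{\mu,\ r_0,\ \varepsilon,\ |x_{D_1}^0-x_{D_2}^0|\}.$$
All these numbers can be chosen from the data and $\varepsilon$ alone.

*Step 2: The hidden direction.* Rehearse the given strategy on $[0,T]$, and let $\bar z_1,\bar z_2$ be the $\sigma$-interpolants. Let $\eta\in(0,1)$ be a small constant, fixed in Step 3, and put $c=-\frac14\ln(1-\eta^2)$. For large $n$,
$$2(e^{cn}+G)(1-\eta^2)^{(n-5)/2}<1 .$$
Lemma 1 gives a unit vector $y\perp E$ such that
$$|\langle y,\dot{\bar z}_i\rangle|\le L\eta,\qquad |\langle y,\bar z_i\rangle|\le LT\eta. \tag{9}$$
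The second bound follows from the first because $\bar z_i(0)\in E$.

Below, constants in $O(\eta)$ depend only on the data and $\varepsilon$. In particular, they do not depend on $n$, $K$ or the strategy. Bounds on derivatives hold almost everywhere.

*Step 3: Matching both ranges.* Put $d=\bar z_1-\bar z_2$. Let $\tau$ be the first time at which $|d|=\sigma$, or $T$ if there is none. On $[0,\tau]$ define
$$\tilde y=y-\frac{\langle y,d\rangle}{|d|^2}\,d,\qquad Y=\frac{\tilde y}{|\tilde y|}.$$
Here $\sigma\le|d|\le|d(0)|+2LT$ and $|\dot d|\le2L$. By (9), the coefficient $\langle y,d\rangle/|d|^2$ and its derivative are $O(\eta)$. For small $\eta$, therefore, $Y$ is well defined and
$$Y\perp d,\qquad Y(0)=y,\qquad |Y-y|+|\dot Y|=O(\eta).$$

Since $Y\perp d$, the function
$$w=\langle Y,\bar z_i-ta\rangle=\langle y,\bar z_i\rangle+\langle Y-y,\bar z_i-ta\rangle$$
is the same for $i=1$ and $i=2$. It satisfies $w(0)=0$ and $|w|+|\dot w|=O(\eta)$. On $[0,\tau]$ define
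$$s=w+\sqrt{w^2+\kappa^2t^2},\qquad x_A(t)=ta+sY .$$
Then $x_A(0)=0$. Because $s^2-2sw=\kappa^2t^2$,
$$|x_A-\bar z_i|^2=|ta-\bar z_i|^2+\kappa^2t^2=\hat\rho(t,\bar z_i)^2,\qquad i=1,2. \tag{10}$$

We also have $|s-\kappa t|\le2|w|$ and $|\dot s|\le\kappa+2|\dot w|$. Hence $\dot x_A=a+\dot s\,y+O(\eta)$. As $a\perp y$, it follows that $|\dot x_A|\le\nu+O(\eta)$.

On $[\tau,T]$, continue the path with the constant velocity $a+\kappa y$. Now fix $\eta$ so small that, on all of $[0,T]$,
$$|\dot x_A|\le1,\qquad |x_A(t)-t(a+\kappa y)|\le\sigma,\qquad |\langle y,\bar z_i\rangle|\le\sigma. \tag{11}$$
The path is admissible, and its final height is less than $V^*+\varepsilon$.

*Step 4: No capture.* By (10), the defenders follow the rehearsed paths $z_i$ until time $\tau$. By (8), their true ranges up to that time are at least $r_0-\sigma>l_0$.

Suppose $\tau<T$, and let $q$ be the orthogonal projection of $\bar z_1(\tau)$ onto $y^\perp$. Then $|q-\bar z_i(\tau)|\le2\sigma$ for both $i$. Therefore
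$$|q-x_{D_i}^0|\le L\tau+2\sigma,\qquad |q-z_i(\tau)|\le3\sigma .$$
Put $P_y=\bar x-s_0y\in\mathbb R^n$. Since $q-\bar x\perp y$, identity (6) gives $|q-P_y|\le L\tau+2\sigma$. Whatever the defenders do after time $\tau$, we obtain
$$|x_{D_i}(t)-P_y|\le Lt+5\sigma,\qquad \tau\le t\le T .$$

The map $(p',r')\mapsto p'+r'y$ is an isometry from $E\times\mathbb R$ into $\mathbb R^n$. Thus (7) and (11) give
$$|x_A(t)-P_y|\ge Lt+\mu-\sigma .$$
Both ranges on $[\tau,T]$ are therefore at least $\mu-6\sigma>l_0$. ∎

**Remark 1.** Theorem 3 also limits point capture. Suppose that a strategy with no bound on its readings guarantees point capture before the attacker descends to $V^*+\varepsilon$. For $n\ge n_0$, on some play it takes more than $e^{cn}$ readings before either defender comes within $l_0$ of the attacker. Otherwise its truncation would contradict the theorem.

**Remark 2.** Theorems 1(a) and 3 remain true with continuous range observation if $K$ counts changes of velocity instead. Here a strategy is a non-anticipative map from range signals to piecewise linear paths with at most $K$ break times, and it is assumed to determine a unique play. Use the break times in place of the reading times. Then $\bar z_i=z_i$, so (5) and (10) match the ghost ranges at every instant concerned.

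We can now describe the barrier. Let $z_{-n}$ denote the first $n-1$ coordinates of $z$, and put
$$Q_i(z)=\Big(\frac1{\alpha^2}-1\Big)z_n^2-|z_{-n}-x_{D_i,-n}^0|^2-(1-\alpha^2)h_i^2 .$$
This is the polynomial $Z^{\mathsf T}\Xi_iZ$ of [4], whose zero set in $\{z_n>0\}$ is the full-information barrier of defender $i$ alone. With $\chi=\alpha^2(h_1-h_2)^2$, define
$$Q^*=\begin{cases}Q_1,&Q_2-Q_1\ge\chi,\\[2pt] Q_2,&Q_1-Q_2\ge\chi,\\[2pt] Q_1-\dfrac{(Q_1-Q_2+\chi)^2}{4\chi},&|Q_1-Q_2|<\chi .\end{cases} \tag{12}$$
Since $Q_1-Q_2$ is affine, each piece is quadratic.

**Theorem 4 (Limiting barrier and winning subspaces).** Fix the data. In dimension $n$, use a capture radius $l_n$ and a budget $K_n$ such that
$$l_n\to0,\qquad \frac{K_n}{n\ln(1/l_n)}\to\infty,\qquad \frac{\ln K_n}n\to0 .$$
For example, take $l_n=1/n$ and $K_n=n^2$. For all large $n$, the defenders win if $Q^*(x_A^0)>0$, and the attacker wins if $Q^*(x_A^0)<0$.

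*Proof:* At $z=x_A^0$ we have $Q_i=\alpha^{-2}(h-\alpha^2h_i)^2-\rho_i^2$. Hence, with $\bar h=\bar h(\lambda)$ and $\bar\rho=\bar\rho(\lambda)$,
$$\begin{aligned}\lambda Q_1+(1-\lambda)Q_2-\lambda(1-\lambda)\chi&=\alpha^{-2}(h-\alpha^2\bar h)^2-\bar\rho^2\\&=\frac{1-\alpha^2}{\alpha^2}\,W(\lambda)\,(h-\alpha^2\bar h+\alpha\bar\rho).\end{aligned}$$
Since $\bar\rho\ge|h-\bar h|$, the last factor is at least $(1-\alpha^2)h>0$. The minimum of the left side over $[0,1]$ is (12). Thus $Q^*(x_A^0)$ and $V^*$ have the same sign.

If $V^*<0$, apply Theorem 3 with $\varepsilon=-V^*$. If $V^*>0$, apply Theorem 5, proved independently in the next section, with $\varepsilon=V^*$. ∎

## V. Near-Optimal Strategies

The defenders first meet directly beneath the attacker's initial position. They take no readings on the way.

**Lemma 4 (Rendezvous).** Let $\lambda$ minimize $W$, and put
$$q=x_A^0-\alpha\bar\rho(\lambda)e_n,\qquad \tau_0=\alpha\max_i|q-x_{D_i}^0| .$$
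Then $V^1(x,q)\ge V^*$ for every $x$ with $|x-x_A^0|\le\tau_0$.

*Proof:* We have $|q-x_{D_i}^0|^2=\rho_i^2-2\alpha\bar\rho(h-h_i)+\alpha^2\bar\rho^2$. Therefore
$$|q-x_{D_1}^0|^2-|q-x_{D_2}^0|^2=-\frac{2(1-\alpha^2)\bar\rho}\alpha\,W'(\lambda).$$
By optimality of $\lambda$, this difference is zero if $0<\lambda<1$, nonnegative if $\lambda=1$, and nonpositive if $\lambda=0$. In each case the larger squared distance equals the average with weights $\lambda,1-\lambda$. Thus
$$\tau_0^2=\alpha^2\big((1+\alpha^2)\bar\rho^2-2\alpha\bar\rho(h-\bar h)\big).$$

Write $x=x_A^0+v$. Then $|x-q|^2\le\tau_0^2+2\alpha\bar\rho v_n+\alpha^2\bar\rho^2$. The arithmetic–geometric mean inequality gives
$$\alpha|x-q|\le\frac{|x-q|^2}{2\alpha\bar\rho}+\frac{\alpha^3\bar\rho}2\le v_n+\alpha(1+\alpha^2)\bar\rho-\alpha^2(h-\bar h).$$
Insert this in (1), with $x_n=h+v_n$ and $q_n=h-\alpha\bar\rho$. The result is
$$(1-\alpha^2)V^1(x,q)\ge h-\alpha^2\bar h-\alpha\bar\rho=(1-\alpha^2)V^*. \qquad∎$$

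Once together, the defenders can turn the segment between them very quickly. This lets them locate the attacker.

**Lemma 5 (Position fix).** Suppose that both defenders are at $z$, and let $\zeta>0$. Using $n$ readings and time at most $\zeta$, they can estimate within distance $\zeta$ the position that the attacker had when they began. They can both finish at $z$.

*Proof:* Put $\delta=\zeta/(2n^{3/2})$. Defender 1 stays at $z$. Defender 2 visits $z+\delta e_j$ for $j=1,\dots,n$ and returns. This takes time at most $2n\delta$. The ranges $r_1,r_2$ read at the $j$th visit satisfy
$$r_1^2-r_2^2=2\delta(x_{A,j}-z_j)-\delta^2 .$$
This determines $x_{A,j}$ at that instant. Each coordinate is therefore obtained with error at most $2n\delta$, and the total error is at most $\zeta$. ∎

**Theorem 5 (Matching strategy).** Fix the data and $\varepsilon>0$. There is a constant $C$, independent of $n$ and $l$, such that the defenders hold level $V^*-\varepsilon$ whenever
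$$l\le\rho_0/2,\qquad K\ge Cn\ln(\rho_0/l).$$

*Proof:* Take $q$, $\tau_0$ and $\bar\rho$ from Lemma 4, and put
$$\Delta=\frac{(1-\alpha)\varepsilon}{11},\qquad M=\Big\lceil\frac{\tau_0+\alpha\bar\rho}{(L-1)\Delta}\Big\rceil,\qquad \zeta=\frac\Delta{3M}.$$

*Stage 1: Meeting.* Both defenders go to $q$ and are there at time $\tau_0$. Meanwhile the attacker stays in the closed ball $S$ of radius $\tau_0$ about $x_A^0$. By Lemma 4 and (1), its height is at least $V^*$.

*Stage 2: Tracking.* The defenders pursue an auxiliary point $\xi$ whose motion they compute themselves. Each round begins with a position fix of accuracy $\zeta$, during which $\xi$ is at rest. In the first round, $\xi$ is placed at the point $\xi_0\in S$ nearest to the estimate.

For time $\Delta$ after each fix, $\xi$ moves toward the latest estimate at unit speed, stopping if it arrives. The defenders travel together and apply Lemma 2 to $\xi$, with the clock stopped during fixes. Since $|\xi_0-q|\le\tau_0+\alpha\bar\rho$, they meet $\xi$ within $M$ rounds, which ends the stage. Throughout, $\xi$ has height at least $V^1(\xi_0,q)\ge V^*$.

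Let $d_k$ be the distance between $\xi$ and the attacker at the start of round $k$. Projection onto $S$ is nonexpansive, so $d_1\le\zeta$. A round lasts at most $\Delta+\zeta$, and hence
$$d_{k+1}\le\max(d_k+\zeta-\Delta,0)+\zeta+(\Delta+\zeta)\le\max(d_k,\Delta)+3\zeta .$$
It follows that $d_k\le2\Delta$ for $k\le M$. The attacker is therefore within $5\Delta$ of $\xi$ at all times in this stage. Its height is at least $V^*-5\Delta$, and at the end it is within $5\Delta$ of the defenders.

*Stage 3: Closing in.* Suppose that the attacker is known to be within distance $r$. Take a fix of accuracy $\zeta'=(1-\alpha)r/6$ and move to the estimate. This takes time at most $\zeta'+\alpha(r+\zeta')$. Both this time and the new range are at most
$$\alpha r+3\zeta'=\alpha_1r,\qquad \alpha_1=\frac{1+\alpha}2<1 .$$
Starting with $r=5\Delta$, repeat until $r\le l$. Capture has then occurred, and the attacker's height has never fallen below
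$$V^*-\frac{5\Delta}{1-\alpha_1}=V^*-\frac{10}{11}\varepsilon .$$

The total number of fixes is at most
$$M+1+\frac{\max\{0,\ln(5\Delta/l)\}}{\ln(1/\alpha_1)}\le C\ln(\rho_0/l),$$
and each uses $n$ readings. ∎

**Remark 3.** Fix the data and a level $b$, and take $l$ small and $n$ large. If $b<V^*$, Theorems 2 and 5 show that the least number of readings that holds $b$ is $\Theta(n\ln(\rho_0/l))$. If $b>V^*$, Theorem 3 rules out every budget up to $e^{cn}$. By Lemma 3, the second case includes a nonempty interval of levels that are held under full information.

## VI. Illustrative Example

Take the configuration of [4, Sec. VI], embedded in $\mathbb R^n$:
$$\alpha=\tfrac12,\qquad x_{D_1}^0=-\tfrac32e_1-e_n,\qquad x_{D_2}^0=\tfrac32e_1+\tfrac32e_n .$$

### A. Barrier and Winning Subspaces

Here $\chi=25/16$, and
$$Q_1=3z_n^2-|z_{-n}|^2-3z_1-3,\qquad Q_2=3z_n^2-|z_{-n}|^2+3z_1-\tfrac{63}{16}.$$
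By (12), the limiting barrier in $\{z_n>0\}$ is
$$\begin{cases}Q_2=0,&z_1\le-5/48,\\ Q_1=(1-12z_1/5)^2,&-5/48<z_1<5/12,\\ Q_1=0,&z_1\ge5/12 .\end{cases}$$
In [4], the piece $Q_1=0$ lies on the left and $Q_2=0$ on the right. These pieces have changed sides, so the defender on the far side now determines the outcome.

Let $x_A^0=1.15\,e_n$. Then $Q_1=0.9675$ and $Q_2=0.03$, so either defender alone wins with full information. However, $Q^*=-0.0325$. In the regime of Theorem 4, the two defenders together lose.

Now reflect defender 1 in the hyperplane $z_n=0$. This preserves $Q_1$ and $Q_2$ but changes $\chi$ to $1/16$. Then $Q^*=0.03$, and the defenders win. Thus the mirror property of [4, Lemma 1] does not carry over to range-only sensing.

### B. Near-Optimal Strategies

For $x_A^0=2e_n$, the full-information value is $(13-2\sqrt{10})/6\approx1.113$, and defender 2 secures it alone [4]. In (2), the minimum is at $\lambda=1$, so
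$$V^*=3-\sqrt5\approx0.764,\qquad q=\big(2-\tfrac34\sqrt5\big)e_n .$$
The range-only threshold equals the full-information value of defender 1 alone, the defender that plays no part in the capture in [4].

## VII. Conclusion

For deterministic strategies and a small capture radius, the dimension-free guarantee of [4] cannot be obtained in high dimension from subexponentially many range readings. One defender needs exponentially many readings to stop the attacker within bounded depth, and the exponent is $\frac12\ln\frac1{1-\alpha^2}$. Two defenders need only order $n\log(1/l)$, but the levels they can hold with a subexponential budget end at the explicit threshold $V^*<V^2$.

The lower bounds are asymptotic in $n$ and do not cover random choices hidden from the attacker. We have not determined the outcome on the limiting barrier itself, or how much of the gap $V^2-V^*$ an unlimited number of readings can recover.

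## Appendix: Proof of Lemma 1

Let $m=\dim F^\perp\ge n-f\ge3$, and choose $y$ uniformly on the unit sphere of $F^\perp$. For a unit vector $u\in F^\perp$, the density of $|\langle y,u\rangle|$ on $[0,1]$ is proportional to $(1-s^2)^{(m-3)/2}$.

Substitute $s^2=\eta^2+(1-\eta^2)t^2$. Then $1-s^2=(1-\eta^2)(1-t^2)$ and $ds/dt\le\sqrt{1-\eta^2}$. Hence
$$\int_\eta^1(1-s^2)^{(m-3)/2}\,ds\le(1-\eta^2)^{(m-2)/2}\int_0^1(1-t^2)^{(m-3)/2}\,dt .$$
Projection onto $F^\perp$ does not increase norms. Each event $|\langle y,v_j\rangle|>\eta|v_j|$ therefore has probability at most $(1-\eta^2)^{(n-f-2)/2}$. Their union has probability less than $1$. ∎
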